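# A Complete Graphical Criterion for Double Resilience in Combining Experimental and Observational Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment may lack external validity, and an observational study may be confounded. An estimator is *doubly resilient* if it is consistent whenever one of the two studies is sound, without being told which. Parikh et al. (2023) showed that none exists when only covariates, treatment and outcome are recorded. We determine exactly when one exists if intermediate variables are also recorded and each possibility is described by a causal diagram with any number of hidden variables. We assume one binary treatment, finite-valued variables with a positive joint law, and diagrams that share a time order and directed paths to the outcome. The impossibility direction requires intermediate variables with at least four values. The only obstruction is a graphical structure that we call a *trident*, and it can be detected in polynomial time. Without a trident, the discrepancy between the studies splits into two rational functions, one for each assumption. The split yields tests that name the violated assumption, and a double machine learning estimator that needs no preliminary test.

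**Keywords:** Data Fusion, External Validity, Unmeasured Confounding, Causal Diagrams, Identification

## 1. Introduction

When a randomized trial and an observational study disagree, either may be at fault. The trial may have recruited unrepresentative units, or treatment in the observational study may have been chosen for unrecorded reasons. These explanations lead to different estimates of the population effect. Parikh et al. (2023) gave a test for such disagreement and asked for an estimator that is valid under either explanation. They proved that none exists in their model, so the analyst must decide on outside grounds which assumption failed.

Most studies also record what happens between treatment and outcome, and each explanation comes with an account of where the hidden causes act. The two accounts then restrict the data in different ways. This raises the general form of their question: for which pairs of accounts can the data settle the matter?

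We answer this question for causal diagrams that satisfy the conditions of Section 3. The main conditions are a single binary treatment, finite state spaces, positivity, a shared time order and shared paths to the outcome.

1. **A complete criterion** (Theorem 1). A doubly resilient estimator of the conditional average treatment effect exists if and only if the diagrams have no trident. A trident is a set of variables whose association can be explained in three ways: causally, by selection into the trial, and by selection into treatment. The "only if" direction assumes that intermediate variables take at least four values. A polynomial-time algorithm decides the criterion.
2. **Attribution and inference** (Theorems 1 and 4). Without a trident, a single smooth formula identifies the effect under both diagrams. It gives root-$n$ inference under the usual nuisance rates, including at laws where the diagrams cannot be told apart. It also splits the falsification parameter of Parikh et al. into an external validity part and an ignorability part.
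3. **Uncertain diagrams without an experiment** (Theorem 5). The same tools give a complete criterion for identification from observational data when the true diagram is known only to belong to a list.

Section 2 reviews earlier work and Section 3 describes the setting. Section 4 states the criterion, Section 5 treats testing and estimation, and Section 6 removes the experiment. Section 7 gives examples and Section 8 concludes. Proofs are in Appendix A.

## 2. Literature Review

**Combining Experimental and Observational Studies.** External validity and ignorability together have testable implications (Lu et al., 2019; Hussain et al., 2023; Parikh et al., 2023). Lu et al. remark that a rejection does not reveal which assumption is wrong. Parikh et al. introduce double resilience and prove its impossibility. Demirel et al. (2025) diagnose the source of bias under an additional generative model for how mechanisms vary with covariates. We use only the restrictions that the diagrams impose.

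**Identification in One Diagram.** For a known diagram, identification from observational data is completely understood (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Lee et al. (2019) add experiments, and Lee et al. (2024) allow systematic selection into them. We use the factorization rules of Tian and Pearl, which also underlie the nested Markov model (Richardson et al., 2023). The sets that we call *explained* are essentially the parametrizable sets of Evans (2018). Our counterexamples adapt the parity constructions of Shpitser and Pearl and of Evans.

**Identification in Several Diagrams.** Complete results are known for Markov equivalence classes (Jaber et al., 2019). For other collections, Yvernes et al. (2025) compare notions of identifiability, and Teh et al. (2025) give sufficient conditions. Tikka (2026) gives a sufficient test that a derived formula remains valid in a second diagram, and Freni et al. (2026) study the verification of a given formula. We instead decide whether *any* common formula exists. This is a question about the intersection of two graphical models. Such questions need not have algorithmic answers: the conditional independences implied by two Bayesian networks are undecidable (Li, 2024). We know of no earlier complete criterion for double resilience.

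**Double Robustness.** Particular pairs of identifying assumptions are known to admit a common estimator (Arkhangelsky and Imbens, 2022; De Bartolomeis et al., 2025). Once our common formula is available, estimation follows the standard cross-fitting argument of Chernozhukov et al. (2018).

## 3. Preliminaries

### 3.1 Causal Inference: Notation

The observed variables are, in time order:

- a set $Z$ of covariates, possibly empty;
- the indicator $S\in\{0,1\}$ of participation in the experiment;
- the treatment $T\in\{0,1\}$;
- a set $R$ of *responses*, the last of which is the real-valued outcome $Y$.

Write $W=Z\cup R$. For a set $B$ of variables, $B_{\le b}$ and $B_{<b}$ denote its members up to $b$ and before $b$. Section 5 adds background covariates of arbitrary type.

A *diagram* consists of arrows among the observed variables that respect the order, together with finitely many hidden variables $U$. Hidden variables have no parents and may have any observed children. A *model* of the diagram gives the hidden variables independent laws on arbitrary spaces. It gives each observed variable $b$ a probability kernel $K_b$ that depends only on its observed and hidden parents. The observed law is $P=\mathbb E_U\prod_bK_b$. The law of $Z$ and the potential responses $R(t)$ is $\mathbb E_U\prod_{b\in W}K_b$, evaluated at $T=t$. The target is

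$$\tau(z)=\mathbb E[Y(1)-Y(0)\mid Z=z].$$

Two observed variables are *linked*, written $a\leftrightarrow b$, if they share a hidden parent. The words *connected* and *component* always refer to links within the set under discussion. For a set $B$ of observed variables:

- $\operatorname{sink}(B)$ is the set of members of $B$, other than $S$, that have no child in $B$;
- $\overline B$ is $B$ together with its observed parents, with $S$ removed.

### 3.2 Causal Inference: Assumptions

We number A1–A5 to match Parikh et al. (2023).

**A1 (Data Distribution)** Units are i.i.d. and $P$ is strictly positive. Each observed variable takes finitely many values, and at least two. Responses other than $Y$ take at least four.

**A2 (Internal Validity)** When $S=1$, the kernel of $T$ depends only on $Z$.

**A3 (External Validity)** $S$ has no hidden parent.

**A4 (Conditional Ignorability)** $T$ has no hidden parent.

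**A5 (Sampling Structure)** The only child of $S$ is $T$. Every covariate is a parent of both $S$ and $T$.

**A6 (Shared Order and Paths)** The diagrams being compared have the same ordered observed variables. From $T$ and from each response there is a directed path to $Y$ whose arrows belong to both diagrams.

Throughout, A1, A2, A5 and A6 are in force. The diagram $G_3$ satisfies A3, and the diagram $G_4$ satisfies A4. We write $\mathcal M_i$ for the set of observed laws of models of $G_i$. For $i\in\{3,4\}$, the other index is $i'$.

**Discussion of Assumptions.** A3 and A4 are the graphical forms of external validity and ignorability. Beyond these conditions, the two diagrams may differ in both their hidden variables and their arrows. The second part of A5 leaves the participation and propensity scores unrestricted. The four-value condition in A1 is used only to prove impossibility.

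If the diagrams have the same observed arrows and $T$ is an ancestor of $Y$, the path condition in A6 costs nothing. Responses that are not ancestors of $Y$ can be deleted first. An estimator may ignore them, and a counterexample may fill them with independent noise.

Let $p(z)=P(S=1\mid z)$, and define

$$\begin{aligned}
\Delta(r\mid z,t)&=P(r\mid z,t,S=0)-P(r\mid z,t,S=1),\\
F_3(r\mid z,t)&=P(r\mid z,t,S=1),\\
F_4(r\mid z,t)&=F_3(r\mid z,t)+(1-p(z))\,\Delta(r\mid z,t).
\end{aligned}$$

Under $G_i$, the law of $R(t)$ given $Z=z$ is $F_i$ (Lemma 6). Each diagram therefore identifies the effect, and $\Delta$ measures the disagreement between the studies.

We call a function of $P$ *regular* if it is a ratio of polynomials in the cell probabilities whose denominator is nonzero at every strictly positive law.

## 4. Characterization of Double Resilience

**Definition (Double Resilience).** An estimator is doubly resilient for $(G_3,G_4)$ if it is consistent for every $\tau(z)$ under every model of $G_3$ and every model of $G_4$.

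**Definition (Trident).** Let $A\subseteq W\cup\{T\}$ contain a response. A connected set $B$ *explains* $A$ in a diagram if

$$\operatorname{sink}(B)\subseteq A\subseteq\overline B .$$

It is a *causal* explanation if $B\subseteq W$, a *participation* explanation if $S\in B$, and a *treatment* explanation if $T\in B$. The set $A$ is a *trident* if it has

- a treatment explanation in $G_3$,
- a participation explanation in $G_4$, and
- a causal explanation in at least one of $G_3$ and $G_4$.

Each explanation can create an association among the variables in $A$. A causal explanation creates it equally in both studies. A participation explanation creates it with opposite signs in the two studies. A treatment explanation creates it in the observational study alone. These three patterns are linearly dependent, but only the first changes the law of the potential responses. Our main theorem shows that this is the only way in which double resilience can fail.

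**Theorem 1 (Complete Criterion).** *Assume A1, A2, A5 and A6. Let $G_3$ satisfy A3 and $G_4$ satisfy A4. The following are equivalent.*

*(a) A doubly resilient estimator exists.*

*(b) No law with $\Delta\neq0$ belongs to both $\mathcal M_3$ and $\mathcal M_4$.*

*(c) There are arrays $\Delta_3,\Delta_4$ of regular functions such that $\Delta=\Delta_3+\Delta_4$ at every positive law, and $\Delta_i=0$ on $\mathcal M_i$.*

*(d) There is no trident.*

*(e) The polynomial-time procedure of Section 4.1 accepts.*

*When these hold, the law of $R(t)$ given $Z=z$ under either diagram is*

$$F=F_3+(1-p)\,\Delta_3. \tag{1}$$

*When they fail, some model of $G_3$ and some model of $G_4$ have the same observed law and different $\tau(z)$ for every $z$. If each covariate has an arrow into a response that belongs to both diagrams, these models can be chosen to have different average effects $\mathbb E\,\tau(Z)$.*

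Condition (b) says that whenever the studies disagree, the observed law reveals which assumption failed. Condition (c) says that this attribution can be made smoothly.

### 4.1 Deciding the Criterion

Put $\star_3=T$, $\star_4=S$ and $H_i=W\cup\{\star_i\}$. Fix a response $j$ and a set $A$ with $j\in A\subseteq(W\cup\{T\})_{\le j}$.

For $H=W$ or $H=H_i$, consider the sets $B$ that are connected in $G_i$ and satisfy $j\in B\subseteq H_{\le j}$ and $\operatorname{sink}(B)\subseteq A$. They include $\{j\}$ and are closed under unions, so there is a largest one. Call it $C_i(A)$ when $H=W$ and $D_i(A)$ when $H=H_i$. Both increase with $A$. Moreover $C_i(A)\subseteq D_i(A)$, with equality exactly when $\star_i\notin D_i(A)$. Bars over these sets refer to $G_i$.

The largest set is found by *pruning*. Start from $H_{\le j}$, and repeatedly delete a sink outside $A$ or pass to the component of $j$. Neither step removes a member of the largest set, and the final set has the required properties.

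The procedure has two stages, run for every response $j$ and both $i\in\{3,4\}$.

**Stage 1.** Start from $A=(W\cup\{T\})_{\le j}$, and repeat

$$A\leftarrow A\cap\overline{C_i(A)}\cap\overline{D_{i'}(A)}$$

until nothing changes. Call the result $A_i$. By monotonicity, it is the largest set satisfying

$$A\subseteq\overline{C_i(A)}\cap\overline{D_{i'}(A)}. \tag{2}$$

**Stage 2.** Reject if $T\in D_3(A_i)$ and $S\in D_4(A_i)$.

The procedure accepts if it never rejects. With $m$ observed variables it performs $O(m^2)$ prunings, each consisting of $O(m)$ graph searches. This bound concerns the decision only. Formula (1) is a function of the full probability table and can be much larger.

### 4.2 Two Consequences

The first consequence extends the no-free-lunch theorem of Parikh et al. to all pairs of diagrams that differ in the way theirs do.

**Corollary 2 (Moving the Same Confounders).** *In the setting of Theorem 1, suppose $G_4$ is obtained from $G_3$ by redirecting every hidden arrow into $T$ so that it points into $S$. A doubly resilient estimator exists if and only if the component of $T$ in $G_3$ contains no child of $T$.*

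This is the condition of Tian and Pearl (2002) for observational data alone to identify the effect of $T$ on all other variables. Further gains are possible when the two accounts place their confounders differently, as Section 7 shows.

**Corollary 3 (Many Diagrams).** *Consider a finite list of diagrams satisfying A1, A2, A5 and A6, each of which satisfies A3 or A4. An estimator of $\tau(\cdot)$ that is consistent under all of them exists if and only if no A3 diagram forms a trident with an A4 diagram. In that case a root-$n$ consistent estimator exists.*

## 5. Falsification Tests and Treatment Effect Estimation

Now suppose that each unit also has background covariates $X$ in an arbitrary space. Let $O=(Z,S,T,R)$, and let $P_x$ be its law given $X=x$. Suppose there is no trident. Writing $y$ for the last coordinate of $r$, define the regular functions

$$\Psi(P)=\sum_{z,r}P(z)\,y\,\{F(r\mid z,1)-F(r\mid z,0)\},\qquad
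\Theta_{i,t}(P)=\sum_{z,r}P(z)\,y\,\Delta_i(r\mid z,t).$$

Put $\theta_i(t)=\mathbb E\,\Theta_{i,t}(P_X)$. The falsification parameter of Parikh et al. is the average difference between the observational and experimental outcome regressions. It splits as

$$\theta(t)=\theta_3(t)+\theta_4(t).$$

If $G_i$ holds given every $x$, then $\theta_i(t)=0$ and $\theta_{i'}(t)=\theta(t)$. A nonzero $\theta(t)$ thus appears entirely in the part that belongs to the violated assumption.

Split the sample into a fixed number of folds of nearly equal size. For each fold, estimate $x\mapsto P_x$ by $\hat P_x$ using the other folds. For a regular function $\Gamma$, set

$$\phi(o;q)=\Gamma(q)+\nabla\Gamma(q)\cdot(\delta_o-q),\qquad
\hat\gamma=\frac1n\sum_{l=1}^n\phi(O_l;\hat P_{X_l}),$$

where $\delta_o$ is the point mass at $o$. Let $\hat\sigma^2$ be the sample variance of the summands.

**A7 (Nuisance Estimation)** All cells of the laws $P_x$ and $\hat P_x$ are at least some $\kappa>0$. In each fold, $\int\|\hat P_x-P_x\|^2\,d\Pr_X(x)=o_p(n^{-1/2})$.

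**Theorem 4 (Doubly Resilient Inference).** *In the setting of Theorem 1, suppose there is no trident and A7 holds. Suppose that, given each $x$, the data follow a model of $G_3$ or of $G_4$. The diagram may depend on $x$. Then*

$$\mathbb E\,\Psi(P_X)=\mathbb E[Y(1)-Y(0)].$$

*For $\Gamma=\Psi$ and for each $\Gamma=\Theta_{i,t}$,*

$$\sqrt n\,\{\hat\gamma-\mathbb E\,\Gamma(P_X)\}\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad
\hat\sigma^2\xrightarrow{p}\sigma^2=\operatorname{Var}\phi(O;P_X).$$

*Wald intervals have asymptotically correct coverage, uniformly over any class of such models on which A7 holds uniformly and $\sigma^2$ is bounded away from zero.*

The estimator never selects a diagram, so its interval needs no correction for a preliminary test. A continuous outcome in $[0,1]$ is handled by replacing it with a Bernoulli variable of mean $Y$. This preserves both diagrams and all mean potential outcomes.

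## 6. Resilience Without an Experiment

Now remove $S$, and allow $T$ to have hidden parents in any diagram. Explanations are either causal or treatment explanations.

**Theorem 5 (Observational Data Alone).** *Consider a list of diagrams on $(Z,T,R)$ that satisfy A1 and A6. The function $\tau(\cdot)$ is determined by the observed law, over all models of all the diagrams, if and only if no set has both a causal explanation in some diagram and a treatment explanation in some diagram. These two diagrams may coincide.*

For one diagram this recovers the criterion of Tian and Pearl (2002). Compared with Theorem 1, it shows what the experiment contributes: an ambiguity between causation and confounding survives the experiment only if participation can explain the same association.

## 7. Examples

We omit covariates. Each link stands for a separate hidden variable.

**No intermediate variables.** Let $T\to Y$, with $T\leftrightarrow Y$ in $G_3$ and $S\leftrightarrow Y$ in $G_4$. The set $\{T,Y\}$ is explained by $\{Y\}$, by $\{S,Y\}$ and by $\{T,Y\}$. This trident gives the impossibility theorem of Parikh et al.

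**One mediator.** Let $T\to M\to Y$ and $T\to Y$, with $T\leftrightarrow M$ in $G_3$ and $S\leftrightarrow Y$ in $G_4$. A set ending at $M$ has no participation explanation, and a set ending at $Y$ has no treatment explanation. So there is no trident, and a common formula is

$$F(m,y\mid t)=F_3(m\mid t)\,F_4(y\mid t,m).$$

Adding $M\leftrightarrow Y$ to $G_3$ makes $\{Y\}$ a trident.

**Both accounts confound the outcome.** Let $M_1\to N$, $M_2\to N$ and $N\to Y$, and let $T$ be a parent of all four responses. Take

$$G_3:\ T\leftrightarrow M_1\leftrightarrow Y,\qquad G_4:\ S\leftrightarrow M_2\leftrightarrow Y.$$

Only a set ending at $Y$ could have both a treatment and a participation explanation. The first requires the set to contain $M_1$, and the second forbids it. A doubly resilient estimator therefore exists.

It cannot be found by merging the diagrams. If both links into $Y$ are placed in both diagrams, then $\{M_1,M_2,Y\}$ is a trident. So the effect is not identified in the diagram that contains all four links.

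## 8. Conclusion

In the setting studied here, the existence of a doubly resilient estimator can be read from the two diagrams. If there is a trident, some disagreement between the studies cannot be resolved at any sample size. If there is none, every disagreement can be attributed, and the effect admits smooth root-$n$ inference.

We have not treated time-varying treatments, or the combination of studies under diagrams that violate A3 and A4 together. The split in Theorem 1(c) need not be unique, and we have not determined which choice has the smallest variance.

## Appendix A. Theoretical Results

### A.1 Two Lemmas

The proof of sufficiency rests on a symmetry. Under either diagram, one of $F_3,F_4$ is the causal law and the other is a confounded law of the same diagram.

Fix a model of $G_i$, and let $e(t\mid z)=P(t\mid z,S=0)$. We adopt two conventions.

- If $i=4$, the kernel of $S$ is evaluated at $S=1$.
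- If $i=3$, the kernel of $T$ is replaced by
$$p(z)\,e(t\mid z)+(1-p(z))\,K_T(t\mid z,S=0,u).$$
By A5 this kernel uses no new parents. It does not involve $S$.

For $B\subseteq H_i$, put $Q[B]=\mathbb E_U\prod_{b\in B}K_b$. This is a function of $v=(z,t,r)$. The conventions do not affect subsets of $W$, so $Q[W]$ is the law of $(Z,R(t))$.

**Lemma 6.** *Let $\pi_3=e(t\mid z)$ and $\pi_4=p(z)$. In every model of $G_i$,*

$$Q[W]=P(z)\,F_i,\qquad Q[H_i]=P(z)\,\pi_i\,F_{i'}.$$

*Proof.* Let $i=3$. By A3 the kernel of $S$ is $P(s\mid z)$. With A2, this gives

$$P(z,S=1,t,r)=p(z)\,P(t\mid z,S=1)\,Q[W],$$

which is the first identity. The modified kernel of $T$ gives

$$Q[H_3]=p(z)\,e(t\mid z)\,Q[W]+P(z,S=0,t,r)=P(z)\,e(t\mid z)\,F_4 .$$

Let $i=4$. By A4 the kernel of $T$ is $P(t\mid z,s)$. Dividing the observed law by it gives

$$\mathbb E_U\Big[K_S(s\mid z,U)\prod_{b\in W}K_b\Big]=P(z,s)\,P(r\mid z,t,s).$$

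Summing over $s$ gives the first identity, and setting $s=1$ gives the second. ∎

In particular, $Q[B]\ge Q[H_i]>0$. The following rules of Tian and Pearl (2002) are immediate from the definition.

- **(Q1)** $Q[B]$ depends only on the coordinates in $\overline B$.
- **(Q2)** If $b\in\operatorname{sink}(B)$, then $\sum_{v_b}Q[B]=Q[B\setminus\{b\}]$.
- **(Q3)** If $B'$ is a component of $B$, then $Q[B]=Q[B']\,Q[B\setminus B']$.

For $b\in B$, let $k_b[B]=Q[B_{\le b}]/Q[B_{<b}]$. Then $Q[B]=\prod_{b\in B}k_b[B]$. Applying (Q3) to initial segments gives

$$k_b[B']=k_b[B]\quad\text{for every component $B'$ of $B$ and every $b\in B'$.} \tag{3}$$

Fix a response $j$. All arrays below are indexed by the values of $(W\cup\{T\})_{\le j}$. Let $f_i$ be the conditional probability of $v_j$ given $z$, $t$ and the earlier responses, computed from $F_i$. It is an array of regular functions. By Lemma 6, in every model of $G_i$,

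$$k_j[W]=f_i,\qquad k_j[H_i]=f_{i'}. \tag{4}$$

An *averaging over $b$* is an operator $f\mapsto\sum_{v_b}w(v)f(v)$. Its weights are required to be regular and, at every positive law, strictly positive with sum one over $v_b$. An *averaging outside $A$* is a composition, possibly empty, of averagings over variables not in $A$.

**Lemma 7.** *For each $i$ and each $A$ as in Section 4.1, there are averagings $\Pi^C$ and $\Pi^D$ outside $A$ such that, in every model of $G_i$,*

$$\Pi^Cf_i=k_j[C_i(A)],\qquad \Pi^Df_{i'}=k_j[D_i(A)].$$

*Proof.* Call $B$ *computable* if each $Q[B_{\le b}]$ agrees, in every model of $G_i$, with an array of everywhere positive regular functions of the observed law. By Lemma 6 and summation over later variables, $W_{\le j}$ and $(H_i)_{\le j}$ are computable. Their initial segments inside $Z$ give the marginals of $P(z)$.

Follow the pruning of Section 4.1, and let $B$ be the current set.

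Passing to the component of $j$ preserves computability and leaves $k_j$ unchanged, by (3).

Deleting a sink $b\notin A$ preserves computability, by (Q2) applied to the initial segments that contain $b$. It also gives

$$k_j[B\setminus\{b\}]=\sum_{v_b}w\,k_j[B],\qquad
w=\frac{Q[B\setminus\{j\}]}{\sum_{v_b}Q[B\setminus\{j\}]}.$$

Replace $Q[B\setminus\{j\}]$ by its positive regular representative. The step is then an averaging over $b$, defined at every positive law. Compose the steps and use (4). ∎

### A.2 Proof of Theorem 1

We prove (d)⇒(e)⇒(c), then (c)⇒(a) and (c)⇒(b), and finally that a trident rules out both (a) and (b).

**(d) implies (e).** Suppose the procedure rejects at $A=A_i$. By (2) and $C_i(A)\subseteq D_i(A)$, each of $C_i(A)$, $D_3(A)$ and $D_4(A)$ explains $A$. They are respectively a causal, a treatment and a participation explanation. So $A$ is a trident.

**(e) implies (c).** Let $I_i$ be the ideal of regular functions that vanish on $\mathcal M_i$. Write $f\equiv g$ if every entry of $f-g$ lies in $I_3+I_4$. Two regular arrays that agree on either $\mathcal M_i$ are congruent. Averagings preserve congruence.

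Say that $f$ *lives on* $A$ if $f(v)\equiv f(v')$ whenever $v$ and $v'$ agree on $A$. We use two facts.

- An array that lives on $A$ and on $A'$ lives on $A\cap A'$. To see this, change one coordinate at a time.
- If $f$ lives on $A$ and $\Pi$ is an averaging outside $A$, then $\Pi f\equiv f$.

Fix a response $j$. We show that $f_3\equiv f_4$.

*Step 1: $f_i$ lives on $A_i$.* It lives on the initial set of Stage 1. Suppose it lives on $A$.

Apply Lemma 7 to $G_i$. We have $f_i\equiv\Pi^Cf_i$. On $\mathcal M_i$, the right side depends only on $\overline{C_i(A)}$, by (Q1). Hence $f_i$ lives on $\overline{C_i(A)}$.

Apply Lemma 7 to $G_{i'}$. We have $f_i\equiv\Pi^Df_i$. On $\mathcal M_{i'}$, the right side depends only on $\overline{D_{i'}(A)}$. Hence $f_i$ lives on that set too.

So $f_i$ lives on the next iterate, and by induction on $A_i$.

*Step 2: if $A\supseteq A_i$ and $\star_i\notin D_i(A)$, then*

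$$f_i\equiv\Pi f_{i'}\quad\text{for some averaging $\Pi$ outside $A$.} \tag{5}$$

Here $C_i(A)=D_i(A)$, so Lemma 7 gives $\Pi^Cf_i=\Pi^Df_{i'}$ on $\mathcal M_i$. Step 1 gives $\Pi^Cf_i\equiv f_i$.

*Step 3: suppose $\star_{i'}\notin D_{i'}(A_i)$ for some $i$.* Then $D_{i'}(A_i)=C_{i'}(A_i)$. Also $C_i(A_i)\subseteq D_i(A_i)$. Thus (2) gives

$$A_i\subseteq\overline{C_{i'}(A_i)}\cap\overline{D_i(A_i)}.$$

By maximality, $A_i\subseteq A_{i'}$. Both $f_3$ and $f_4$ therefore live on $A=A_{i'}$. Since the procedure accepts, $\star_l\notin D_l(A)$ for some $l\in\{3,4\}$. By (5), $f_l\equiv\Pi f_{l'}\equiv f_{l'}$.

*Step 4: suppose instead that $\star_{i'}\in D_{i'}(A_i)$ for both $i$.* Acceptance forces $\star_i\notin D_i(A_i)$ for both $i$. By (5), there are compositions of averagings $\Pi$ and $\Pi'$ with

$$f_3\equiv\Pi f_4,\qquad f_4\equiv\Pi'f_3,\qquad\text{and hence}\qquad f_3\equiv\Pi\Pi'f_3.$$

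Let $L$ be the set of coordinates averaged in $\Pi\Pi'$, and fix all other coordinates. On the resulting set of configurations, $\Pi\Pi'$ acts as a stochastic matrix $N$ with regular entries. Every entry is strictly positive at every positive law, because each coordinate in $L$ is redrawn at least once with positive weights.

Choose a configuration $v^0$ and put $g=f_3-f_3(v^0)$. Then $(\mathrm{Id}-N)g\equiv0$ and $g(v^0)=0$. Deleting the row and column of $v^0$ gives $(\mathrm{Id}-N')g'\equiv0$, where every row sum of $N'$ is less than one. Thus $\mathrm{Id}-N'$ is invertible at every positive law. Its inverse has regular entries by Cramer's rule, so $g'\equiv0$.

It follows that $f_3$ lives on the complement of $L$. Therefore $f_4\equiv\Pi'f_3\equiv f_3$.

*Step 5.* Multiplying over all responses gives $F_3\equiv F_4$. Since $1/(1-p)$ is regular,

$$\Delta=\frac{F_4-F_3}{1-p}\equiv0 .$$

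This is (c). Each congruence above came from an explicit identity, so the proof also constructs $\Delta_3$ and $\Delta_4$.

**(c) implies (a) and (b).** On $\mathcal M_3\cap\mathcal M_4$ both parts vanish, which gives (b). On $\mathcal M_3$, formula (1) equals $F_3$. On $\mathcal M_4$ we have $\Delta_3=\Delta$, so (1) equals $F_4$. By Lemma 6, it is the causal law in both cases. The empirical law is positive with probability tending to one. Substituting it into (1) gives a root-$n$ consistent estimator by the delta method.

**A trident rules out (a) and (b).** Let $A$ be a trident with last variable $j$, which is a response. Every explanation $B$ of $A$ has last variable $j$. Indeed, $A\subseteq\overline B$ forces the last variable of $B$ to be no earlier than $j$, and that variable is a sink and so lies in $A$.

*Step 1: parity models.* First give every observed variable $b$ a value $v_b\in\{-1,1\}$, with $v_S=1-2S$ and $v_T=2T-1$. Write $\chi_A=\prod_{a\in A}v_a$. All densities are relative to uniform laws.

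For an explanation $B$, put $A^B=A\cup\{S\}$ if $S\in B$, and $A^B=A$ otherwise. By the definition of an explanation, every member of the symmetric difference of $A^B$ and $B$ has a child in $B$. Assign each such member to one such child, and let $J_b$ be the set assigned to $b$.

Choose a spanning tree of links on $B$. For each edge $\ell$ of the tree, place a fresh uniform sign $u_\ell$ in a hidden parent shared by its two ends. For $b\in B$, define

$$\varphi_{B,b}=v_b\prod_{a\in J_b}v_a\prod_{\ell\ni b}u_\ell .$$

If $b=T$, multiply this by $\mathbf 1(S=0)$. Each $u_\ell$ occurs in exactly two of these functions, so

$$\prod_{b\in B}\varphi_{B,b}=
\begin{cases}
\chi_A&\text{for a causal explanation,}\\
v_S\,\chi_A&\text{for a participation explanation,}\\
\mathbf 1(S=0)\,\chi_A&\text{for a treatment explanation.}
\end{cases}$$

Take at most two explanations in one diagram, with separate hidden signs. Give each variable $b$ the conditional density

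$$1+\sum_{B\ni b}\lambda_{B,b}\,\varphi_{B,b},\qquad |\lambda_{B,b}|\le\tfrac13 .$$

These are strictly positive kernels. They respect the diagram and A2.

Expand the product of the kernels and average over the hidden signs. A nonempty proper subset of $B$ contains exactly one end of some tree edge, so a term that uses such a subset has mean zero. No term uses two complete explanations, since both would need the factor at $j$. The observed density is therefore exactly

$$1+\sum_B\lambda_B\prod_{b\in B}\varphi_{B,b},\qquad \lambda_B=\prod_{b\in B}\lambda_{B,b}.$$

Each coefficient $\lambda_B$ can be any sufficiently small real number.

*Step 2: two models with the same observed law.* Fix a small $\varepsilon>0$. Give the treatment explanation coefficient $2\varepsilon$ in the $G_3$ model. Give the participation explanation coefficient $\varepsilon$ in the $G_4$ model. If the chosen causal explanation is in $G_4$, add it there with coefficient $\varepsilon$. Otherwise, add it to the $G_3$ model with coefficient $-\varepsilon$. Since

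$$2\cdot\mathbf 1(S=0)=1+v_S,$$

the two observed laws coincide.

The law of $(Z,R(t))$ omits the kernels of $S$ and $T$. In its expansion only the causal explanation can be complete. So its density in the $G_4$ model exceeds its density in the $G_3$ model by $\varepsilon\chi_A$. In both models $Z$ is uniform.

*Step 3: carrying the difference to $Y$.* Using A6, choose for $T$ and for each response other than $Y$ one child common to both diagrams. Write $a\mapsto b$ for these choices. They form a tree directed into $Y$.

Put $\eta_T=v_T$ if $T\notin A$, and $\eta_T=1$ otherwise. In both models, give each response a second sign

$$\eta_b=\xi_b\,v_b^{\mathbf 1(b\in A)}\prod_{a\mapsto b}\eta_a ,$$

where the $\xi_b$ are independent signs with mean $1/2$. The observed laws remain equal and strictly positive. Moreover

$$\mathbb E[\eta_Y\mid v]=2^{-|R|}\,\eta_T\,\chi_{A\cap R}.$$

The two values of $\mathbb E[\eta_Y(t)\mid Z=z]$ therefore differ by

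$$\varepsilon\,2^{-|R|}\,(2t-1)\,\chi_{A\cap Z}(z). \tag{6}$$

Since $Y$ has no children, we may discard $v_Y$ and take $\eta_Y$ as the outcome. By (6), the two values of $\tau(z)$ differ at every $z$.

Suppose each covariate has an arrow into a response in both diagrams. Then add each $a\in A\cap Z$ to the tree, with $\eta_a=v_a$. This cancels the factor $\chi_{A\cap Z}$ in (6), so the average effects differ as well.

*Step 4: the given state spaces.* The construction uses four values for each intermediate response and two for every other variable. For larger state spaces, group the values into that many nonempty classes. Draw uniformly within the selected class, and let children depend only on the class. For $Y$, use a lower and an upper class of values, so that the two class means differ.

We have obtained two models with the same observed law and different effects. This rules out (a). By Lemma 6, their common law has $F_3\ne F_4$, and hence $\Delta\neq0$. This rules out (b). ∎

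### A.3 Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Let $E$ be the component of $T$ in $G_3$.

Suppose $E$ contains a child of $T$. Let $B$ be the component of that child in $E\setminus\{T\}$. Some member of $B$ is linked to $T$ in $G_3$, and hence to $S$ in $G_4$. The set $A=B$ is explained by $B$, by $B\cup\{T\}$ and by $B\cup\{S\}$. It is a trident.

Conversely, suppose $E$ contains no child of $T$, and let $A$ be a trident. Its treatment explanation lies in $E$ and has $T$ as a sink, so $T\in A$. Its causal explanation must then contain a child of $T$. That explanation also contains the last variable of $A$, which lies in $E$. Links within $W$ are the same in both diagrams, so the child lies in $E$. This is a contradiction. Now apply Theorem 1. ∎

*Proof of Corollary 3.* Necessity follows from Theorem 1. For sufficiency, fix $z$. For each pair of diagrams $a,b$, choose an estimator $\hat\tau_{ab}=\hat\tau_{ba}$ that is root-$n$ consistent under both. Use $F_3$ if both satisfy A3, use $F_4$ if both satisfy A4, and use (1) otherwise. Put $\hat\tau=\min_a\max_b\hat\tau_{ab}$. If diagram $c$ is true, then

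$$\min_a\hat\tau_{ac}\le\hat\tau\le\max_b\hat\tau_{cb},$$

and both bounds are root-$n$ consistent. ∎

### A.4 Proof of Theorem 4

By Theorem 1, $\Psi(P_x)=\mathbb E[Y(1)-Y(0)\mid X=x]$, whichever diagram holds at $x$. This proves the first claim.

The laws with all cells at least $\kappa$ form a compact convex set, on which $\Gamma$ has bounded first and second derivatives. For $q$ in this set, Taylor's theorem gives

$$\big|\mathbb E[\phi(O;q)\mid X=x]-\Gamma(P_x)\big|\le C\|q-P_x\|^2,\qquad
|\phi(o;q)-\phi(o;P_x)|\le C\|q-P_x\|.$$

The constant $C$ depends only on $\Gamma$ and $\kappa$.

Fix a fold and condition on the other folds. Let $\rho^2$ be the integrated squared error in A7. The fold average of $\phi(O_l;\hat P_{X_l})-\phi(O_l;P_{X_l})$ has mean $O(\rho^2)$ and variance $O(\rho^2/n)$. Hence

$$\hat\gamma=\frac1n\sum_{l=1}^n\phi(O_l;P_{X_l})+o_p(n^{-1/2}).$$

The summands are bounded and i.i.d. with mean $\mathbb E\,\Gamma(P_X)$, so the central limit theorem applies. Boundedness and the Lipschitz bound give $\hat\sigma^2\xrightarrow{p}\sigma^2$. These bounds are uniform under the stated conditions, and the Berry–Esseen theorem then gives uniform coverage. ∎

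### A.5 Proof of Theorem 5

*Necessity.* Use the construction of Section A.2 with $S$ and the factor $\mathbf 1(S=0)$ omitted. Give one model the causal explanation and the other the treatment explanation, each with coefficient $\varepsilon$. Both have observed density $1+\varepsilon\chi_A$. Their densities of $(Z,R(t))$ differ by $\varepsilon\chi_A$. Steps 3 and 4 of that construction apply unchanged.

*Sufficiency.* Define $Q[B]$ with the original kernels, so that $Q[W\cup\{T\}]=P$. Write $k_b=P(v_b\mid v_{<b})$. Let $E_G$ be the component of $T$ in a diagram $G$.

The set $E_G$ contains no child of $T$. Otherwise, as in Corollary 2, the component $B$ of that child in $E_G\setminus\{T\}$ would be explained by both $B$ and $B\cup\{T\}$. So $T$ is a sink of $E_G$. By (Q2), (Q3) and (3),

$$Q[W]=\prod_{b\notin E_G}k_b\big|_{T=t}\ \sum_{t'}\prod_{b\in E_G}k_b\big|_{T=t'}. \tag{7}$$

Let $P$ be the observed law of a model of $G$ and of a model of $G'$. The two versions of (7) agree if $k_j$ is free of $T$ whenever $j$ lies in exactly one of $E_G$ and $E_{G'}$. This is automatic for covariates. By symmetry, it remains to consider a response $j\in E_G\setminus E_{G'}$.

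Let $A$ consist of $j$ and the variables on which $k_j$ actually depends at $P$. Prune $(W\cup\{T\})_{\le j}$ with respect to $A$, obtaining $B$ in $G$ and $B'$ in $G'$. As in Lemma 7, pruning averages only over variables outside $A$, so it leaves $k_j$ unchanged. By (Q1), $A\subseteq\overline B$ and $A\subseteq\overline{B'}$. Thus both sets explain $A$.

Since $j\notin E_{G'}$, the explanation $B'$ is causal. Suppose $T\in A$. Then $T\in\overline B$. But $B\subseteq E_G$ contains no child of $T$, so $T\in B$, and $B$ is a treatment explanation. This contradicts the hypothesis. Hence $k_j$ is free of $T$, and the two versions of (7) agree. ∎
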